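\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Tv}{\mathcal{T}_v}
\newcommand{\avg}{\operatorname{avg}_i}
\allowdisplaybreaks

\title{Sharp Rates for 0/1 Adam:\\ Local Steps, Momentum and the Synchronization Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
0/1 Adam saves communication by freezing its variance state, taking up to $H$ local steps, and rebuilding its momentum from one compressed message. Lu et al.\ state the rate $O(\sigma/\sqrt{nT}+H^2\Delta^2(m+n)/T+1/T)$ for every synchronization schedule, where $\Delta$ bounds the compression error and the number $m$ of variance updates is capped. We show that this fails for some schedules. Under the same assumptions, and with no cap on $m$, we prove the rate
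\[
O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{(H+\Delta^2)\,(n+(1-\beta_2)m)+\Delta^2J}{T}\Big),
\]
where $J$ counts the changes of the synchronization interval. The new term is necessary: with frozen variance, the worst-case error vanishes if and only if $J=o(T)$. For periodic schedules and frozen variance we determine the worst-case error up to absolute constants, for every momentum parameter. With a suitable momentum, $n^{5/6}\sqrt T$ rounds give linear speedup. The original bound needs $(nT)^{3/4}$ rounds, and the known bound for uncompressed Local Adam needs $n^{3/2}\sqrt T$. Finally, three changes that add no communication remove all dependence on $J$, $m$ and $\beta_2$, and reduce the number of rounds to $\sqrt{nT}$.
\end{abstract}

\section{Introduction}
Large models are usually trained with Adam \cite{adam} on many workers, and exchanging gradients can take longer than computing them. \emph{Compression} shortens each message, and \emph{local steps} make messages less frequent. Lu, Li, Zhang, De Sa and He \cite{lu} combined the two in \textbf{0/1 Adam}. Its workers share a rarely updated variance state, and they recover both the model and the momentum from a single compressed buffer.

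The main theorem of \cite{lu} bounds the average squared gradient norm over $T$ steps on $n$ workers by
\begin{equation}\label{eq:old}
O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{H^2\Delta^2(m+n)}{T}+\frac1T\Big),\qquad\text{provided } m\le\frac{\log(1-\beta_1)}{\log\beta_2}.
\end{equation}
In this bound the cost of local steps is quadratic in $H$, and it multiplies the costs of compression and of variance updates. The spacing of the synchronizations plays no role beyond $H$. We show that the algorithm behaves differently. Local steps and compression contribute additively, the dependence on $H$ is linear, and the spacing decides whether the method converges at all. Our results are the following.
\begin{itemize}
\item We give a one-dimensional counterexample to \eqref{eq:old}, and an exact identity that explains it (Section~\ref{sec:look}).
\item We prove a bound for 0/1 Adam that covers all schedules and all $m$. It replaces $H^2\Delta^2$ by $H+\Delta^2$ and adds a term for changes of the interval. Under the cap in \eqref{eq:old}, $m$ disappears from the rate (Section~\ref{sec:theory}).
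\item We introduce Balanced 0/1 Adam (Section~\ref{sec:balanced}). For any schedule and any variance policy, it has the rate of minibatch SGD plus one compression term that does not grow with $H$ (Section~\ref{sec:theory}).
\item We prove matching lower bounds for 0/1 Adam with frozen variance (Section~\ref{sec:lower}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Compression & Schedules & Rounds for linear speedup\\
\midrule
0/1 Adam, as stated in \cite{lu} & yes & see Proposition~\ref{prop:counter} & $(nT)^{3/4}$\\
LoDAdaC, as stated in \cite{lodadac} & yes & periodic & $(nT)^{3/4}$\\
Local Adam \cite{cg} & no & periodic & $n^{3/2}\sqrt T$\\
\midrule
0/1 Adam, fixed $\beta_1$ (Corollary~\ref{cor:rounds}) & yes & periodic & $n^{3/2}\sqrt T$\\
0/1 Adam, tuned $\beta_1$ (Corollary~\ref{cor:rounds}) & yes & periodic & $n^{5/6}\sqrt T$\\
Balanced 0/1 Adam (Theorem~\ref{thm:balanced}) & yes & all & $\sqrt{nT}$\\
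\bottomrule
\end{tabular}
\caption{The order of $T/H$ at which each bound becomes $O(1/\sqrt{nT})$, for large $T$ and ignoring logarithms. The assumptions of \cite{lodadac,cg} differ from ours.}
\end{table}

\section{Related Work}
\textbf{Compression and local steps.}
Error feedback goes back to Seide et al.\ \cite{seide}. Its two-way form with bounded errors was analyzed in \cite{ds} and used in 1-bit Adam \cite{onebit}, in both cases without local steps. Our proof follows the auxiliary-sequence method for error feedback and momentum \cite{sk,yu,lu}. The new ingredient is a sequence whose coefficients are computed backward along the schedule. Shared momentum is known to reduce the drift between workers in Mime \cite{mime}, FedAvg-M \cite{fedavgm} and SCAFCOM \cite{scafcom}. We quantify this effect for 0/1 Adam, where stronger momentum also amplifies the compression error. Our lower bound on the drift uses a piecewise quadratic function, a device from \cite{woodworth,glasgow}.

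\textbf{Distributed adaptive optimizers.}
Cheng and Glasgow \cite{cg} analyze Local Adam, which averages the model and both optimizer states at full precision. DES-LOC \cite{desloc} gives these states separate periods. The bound in \cite{cg} holds with high probability and without bounded gradients, and it contains the term $H^{1/3}/T^{2/3}$. LoDAdaC \cite{lodadac} combines local adaptive steps with contractive compression on a network, and its stated bound contains $nH^2/T$. Fed-EF \cite{fedef} takes local SGD steps and adapts on the server. With two learning rates it reaches $\sqrt{nT}$ rounds for a periodic schedule, under contractive compression and an extra assumption on the average of the compressed messages. We know of no later analysis of 0/1 Adam itself.

\section{A Closer Look at Synchronization in 0/1 Adam}\label{sec:look}
\textbf{Problem formulation.}
The workers minimize $f(x)=\E_\zeta f(x;\zeta)$ over $\mathbb R^d$, starting at $0$, with $f(0)-\inf f\le F$. We write $\avg$ for the average over workers. Set $\tilde x_t=\avg x^i_t$ and $\bar g_t=\avg g^i_t$. As in \cite{lu}, the error is
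\[
\err=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\tilde x_t)\|^2 .
\]
A schedule $0=t_0<\dots<t_R=T$ divides the steps into rounds $I_r=\{t_r,\dots,t_{r+1}-1\}$ of lengths $h_r\le H$. It is \emph{periodic} if every $h_r$ equals $H$. Let $J$ be the number of $r$ with $h_r\ne h_{r-1}$. The variance is updated at the steps in a set $\Tv$ of size $m$. The schedule and $\Tv$ are fixed in advance. We take $\beta=\beta_1\in(0,1)$, $\beta_2\in[0,1)$ and a constant learning rate $\gamma$, and we put
\[
\eta=\gamma/\sqrt\epsilon,\qquad P_t=\operatorname{diag}\big(\sqrt{\epsilon/(v_t+\epsilon)}\big).
\]

\begin{algorithm}[h]
\caption{0/1 Adam \cite{lu}. All states start at zero.}\label{alg}
\begin{algorithmic}[1]
\For{$r=0,\dots,R-1$}
\State Worker $i$ sets $x^i_{t_r}=X_r$, $\mu^i=\mu_r$ and $u^i=0$.
\For{$t\in I_r$}
\State Draw a stochastic gradient $g^i_t$ at $x^i_t$. Set $\mu^i\gets\beta\mu^i+(1-\beta)g^i_t$ and $u^i\gets u^i+\mu^i$.
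\State $x^i_{t+1}=x^i_t-\eta P_t\mu^i$.
\State $v_{t+1}=\beta_2v_t+(1-\beta_2)\bar g_t^2$ if $t\in\Tv$, and $v_{t+1}=v_t$ otherwise.
\EndFor
\State $M_{r+1}=\textbf{1bit-AllReduce}(u^1,\dots,u^n)$.
\State $X_{r+1}=X_r-\eta P_{t_{r+1}-1}M_{r+1}$ and $\mu_{r+1}=M_{r+1}/h_r$.
\EndFor
\end{algorithmic}
\end{algorithm}

In \textbf{1bit-AllReduce}, each worker adds its stored error to $u^i$, sends the compressed sum, and stores the remainder. The server does the same with the average of the messages. Let $e_r$ be the average worker error plus the server error at the start of round $r$. Then
\[
M_{r+1}=\avg u^i+e_r-e_{r+1}.
\]

Algorithm~\ref{alg} fixes three conventions. The buffer omits the factor $\gamma$, as in the proof in \cite{lu}. A round is measured from its first, synchronized iterate, as in Section~4 there. Each step uses the updated momentum. The printed pseudocode uses the previous one, but then the model never moves when every step is synchronized.

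\textbf{Issue with changing intervals.}
The bound \eqref{eq:old} is claimed for all schedules, under the assumptions recalled in Section~\ref{sec:theory}.

\begin{proposition}\label{prop:counter}
Let $\beta_1=0.9$, $\beta_2=0.999$ and $\Tv=\{0\}$, and let the round lengths be $16,10,16,10,\dots$. There are a constant $g>0$ and a one-dimensional problem satisfying Assumptions~\ref{a1}--\ref{a4} with $\sigma=\Delta=1$, such that $\err=g^2$ for all $n$, all $T$ and all $\eta\le1/3$.
\end{proposition}

The learning rate of \cite{lu} tends to zero as $T$ grows, so this contradicts \eqref{eq:old}. The gap is in Lemma~9 there: the terms $A_3$ and $A_4$ carry factors $\gamma$ and $\gamma^2$ that the preceding identity does not supply.

\textbf{The gain of a message.}
A message moves the model at once, and it keeps moving it through the momentum. To measure the total effect, put
\[
a_k=1-\beta^k,\qquad A(h)=\sum_{k=1}^ha_k,\qquad B(h)=\sum_{k=1}^h\beta^k=h-A(h),\qquad \tau^*(h)=\frac{hB(h)}{A(h)} .
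\]
Starting from $\tau_R=\tau^*(h_{R-1})$, define the \emph{gains} $\Pi_r$ backward by
\begin{equation}\label{eq:gain}
\Pi_r=1+\tau_{r+1}/h_r,\qquad \tau_r=B(h_r)\Pi_r ,
\end{equation}
and set $\Pi_R=\Pi_{R-1}$. After $k$ steps of round $r$, the buffer is
\begin{equation}\label{eq:buffer}
u^i_k=B(k)\mu_r+\sum_{j<k}a_{k-j}\,g^i_{t_r+j}.
\end{equation}
For $t\in I_r$ let $w_t=\Pi_ra_{t_{r+1}-t}$, and define
\[
s_r=\sum_{t\in I_r}w_t\bar g_t,\qquad Z_r=\tau_r\mu_r+\Pi_re_r,\qquad k_{r+1}=(\Pi_{r+1}-\Pi_r)e_{r+1}.
\]
Equations \eqref{eq:gain} and \eqref{eq:buffer} give $\Pi_r(M_{r+1}+e_{r+1})=Z_r+s_r$ and $\tau_{r+1}\mu_{r+1}=(\Pi_r-1)M_{r+1}$. Hence
\begin{equation}\label{eq:id}
M_{r+1}+Z_{r+1}=Z_r+s_r+k_{r+1},\qquad
Z_{r+1}=\Big(1-\frac1{\Pi_r}\Big)(Z_r+s_r)+e_{r+1}+k_{r+1}.
\end{equation}
An error is withheld at gain $\Pi_r$ and returned at gain $\Pi_{r+1}$. Error feedback never compensates the difference $k_{r+1}$.

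\section{Balanced 0/1 Adam}\label{sec:balanced}
Balanced 0/1 Adam is Algorithm~\ref{alg} with three changes. None of them adds a message.

\textbf{Matching the gains.}
After line 8, every node multiplies its stored error by $\Pi_r/\Pi_{r+1}$. These scalars depend only on $\beta$ and the schedule. Zheng et al.\ \cite{zheng} rescale errors in a similar way when the learning rate changes.

\textbf{Normalizing before the momentum.}
Line 4 uses $P_tg^i_t$ in place of $g^i_t$, and the matrices $P$ are dropped from lines 5 and 9. This order of operations is that of LaProp \cite{laprop} and ADOPT \cite{adopt}.

\textbf{Damping the local model.}
Line 5 becomes $x^i_{t+1}=x^i_t-\eta\mu^i/\sqrt n$. This is the separation of local and global learning rates used in \cite{scaffold,fedef}.

\section{Convergence Analysis}\label{sec:theory}
\begin{assumption}\label{a1}
\textbf{Smoothness:} $\nabla f$ is $L$-Lipschitz.
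\end{assumption}
\begin{assumption}\label{a2}
\textbf{Noise:} given the past, the $g^i_t$ are independent, with means $\nabla f(x^i_t)$ and variances at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a3}
\textbf{Gradient bound:} $\|\nabla f(x;\zeta)\|_\infty\le G_\infty$ for all $x$ and $\zeta$. We write $G=\sqrt d\,G_\infty$.
\end{assumption}
\begin{assumption}\label{a4}
\textbf{Compression:} the compressor satisfies $\E\|\mathcal C[x]-x\|^2\le\Delta^2$ for all $x$.
\end{assumption}

\textbf{Remarks on the assumptions.}
Together with $h_r\le H$, these are the five assumptions of \cite{lu}, with the independence used there made explicit. We do not assume the cap on $m$.

The symbols $\lesssim$ and $\asymp$ hide only absolute constants, and $c$ is a small absolute constant. Define
\begin{gather*}
a=1-\beta^H,\qquad \Theta=H+\frac{2\beta}{1-\beta},\qquad \Pi=\max_r\Pi_r,\qquad \nu_j=|\Pi_j-\Pi_{j-1}|,\\
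Q=\sum_{j,l=1}^{R-1}\nu_j\nu_l\,e^{-\eta L|t_j-t_l|},\qquad N=m\min\{1,(1-\beta_2)G_\infty^2/\epsilon\}.
\end{gather*}
Let $\kappa=\sqrt{1+G_\infty^2/\epsilon}$ if $m\ge1$, and $\kappa=1$ if $m=0$. By Lemma~\ref{lem:gain}, $\Pi\le2/(1-\beta)$. A periodic schedule has $Q=0$ and $\Pi_r=H/A(H)\in[1/a,2/a]$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $\eta L\Theta\le c/\kappa$. For every schedule and every $\Tv$, 0/1 Adam satisfies
\[
\err\lesssim\kappa^2\left[\frac{F}{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2\big(a^2(H-1)\sigma^2+\Pi^2\Delta^2\big)+\frac{\eta L\Delta^2Q}{T}+\frac{N(\Theta G^2+\Pi^3\Delta^2)}{T}\right].
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Take $\eta=\min\{\sqrt{n/(\sigma^2T)},\,c/(\kappa L\Theta)\}$. As in \cite{lu}, treat $F,L,G_\infty,d,\epsilon,\beta_1$ as constants, and also $\sigma$ outside the leading term. Then
\[
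\err=O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{(H+\Delta^2)(n+(1-\beta_2)m)}{T}+\frac{\Delta^2\min\{J,\eta J^2\}}{T}\Big).
\]
\end{corollary}

The cap in \eqref{eq:old} implies $(1-\beta_2)m\le\log\frac1{1-\beta_1}$. Under that cap, the middle term is $O((H+\Delta^2)n/T)$, in place of $H^2\Delta^2(m+n)/T$. (The proof in \cite{lu} has $\Delta^2+G^2$ where the statement has $\Delta^2$, so \eqref{eq:old} should be read with $\Delta\gtrsim1$.) The doubling schedule in the experiments of \cite{lu} has $J=O(\log H)$, so its switching term is of lower order.

\begin{theorem}\label{thm:balanced}
Under the conditions of Theorem~\ref{thm:main}, for every schedule, every $\Tv$ and every $\beta_2$, Balanced 0/1 Adam satisfies
\[
\err\lesssim\kappa^2\Big[\frac F{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2\Pi^2\Delta^2\Big].
\]
With the best such $\eta$,
\[
\err\lesssim\kappa^2\left[\sigma\sqrt{\frac{LF}{nT}}+\frac{\kappa LF\Theta}{T}+\Big(\frac{LF\Delta}{(1-\beta_1)T}\Big)^{2/3}\right].
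\]
\end{theorem}

For fixed $\beta_1$ and $\kappa$, the first two terms are the rate of uncompressed minibatch SGD with $T/H$ rounds.

\section{Lower Bounds}\label{sec:lower}
In this section $n\ge2$. Let $\err^*$ be the supremum of $\err$ for 0/1 Adam with $\Tv=\emptyset$, over all problems that satisfy Assumptions~\ref{a1}--\ref{a4} with given $L,F,\sigma,\Delta$. Theorem~\ref{thm:main} bounds $\err^*$ with $\kappa=1$ and $N=0$. Let $Q'$ be the part of the sum $Q$ with $t_j,t_l\le T-1/(\eta L)$, and let
\[
K=a^2(H-1)\sigma^2+\Delta^2/a^2 .
\]

\begin{theorem}\label{thm:lower}
Suppose $4/T\le\eta L\le c/\Theta$.
\begin{enumerate}
\item[(a)] For a periodic schedule, $\displaystyle \err^*\asymp\frac F{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2K$.
\item[(b)] For every schedule, $\displaystyle \frac{\eta L\Delta^2Q'}{T}\lesssim\err^*+\eta^2L^2\Pi^2\Delta^2$.
\end{enumerate}
Each hard problem has $d\le2$, one deterministic compressor, and $G_\infty\lesssim\sigma+\sqrt{LF}+\Pi\Delta$.
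\end{theorem}

Part (a) gives the exact effect of momentum: it multiplies the drift term by $a^2$ and divides the compression term by $a^2$. Part (b) holds schedule by schedule. Apart from switches near the end of the run, it shows that the switching term is attained once it exceeds a constant multiple of $\eta^2L^2\Pi^2\Delta^2$.

\begin{corollary}[Best learning rate]\label{cor:tuned}
Let the schedule be periodic. Suppose $\eta_*=\min\{\sqrt{nF/(L\sigma^2T)},(F/(L^2KT))^{1/3}\}$ satisfies $4/T\le\eta_*L\le c/\Theta$. Then
\[
\inf_{\gamma>0}\err^*\asymp\sigma\sqrt{\frac{LF}{nT}}+\Big(\frac{LF}{T}\Big)^{2/3}K^{1/3}.
\]
\end{corollary}

\begin{corollary}[Rounds for linear speedup]\label{cor:rounds}
Let the schedule be periodic, $L=F=\sigma=1$, $\Delta\le1$ and $T\ge n^{13/3}$. Suppose $G$, $\kappa$ and $N$ are $O(1)$. With a suitable learning rate, 0/1 Adam attains $\err=O(1/\sqrt{nT})$
\begin{enumerate}
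\item[(a)] for $H=O(\sqrt T/n^{3/2})$, with any fixed $\beta_1$;
\item[(b)] for $H=O(\sqrt T/n^{5/6})$, with $\beta_1=1-n^{-1/3}/H$.
\end{enumerate}
Conversely, suppose $\eta\Theta\le c$ and $\err^*=O(1/\sqrt{nT})$. Then $H=O(\sqrt T/n^{5/6})$ for any choice of $\beta_1$, and $H=O(\sqrt T/n^{3/2})$ if $\beta_1$ is fixed.
\end{corollary}

\begin{corollary}[Which schedules converge]\label{cor:iff}
Fix $\beta_1,H,n,L,F,\sigma$ and $\Delta>0$. For each $T$ choose a schedule and a learning rate, with $\eta\to0$ and $\eta T\to\infty$. Then $\err^*\to0$ if and only if $J/T\to0$.
\end{corollary}

\section{Conclusion}
We corrected and sharpened the guarantee for 0/1 Adam, and we traced the failure on irregular schedules to a mismatch of gains that one rescaling removes. Three limitations remain. We have no lower bound for the term containing $N$. The converse in Corollary~\ref{cor:rounds} covers only learning rates with $\eta\Theta\le c$. Finally, Assumption~\ref{a4} is inherited from \cite{lu}, and the scaled sign compressor satisfies it only on bounded sets of inputs.

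\appendix
\section{Theoretical Analysis}
The lemmas used below are proved in Appendix~\ref{app:lemmas}. Write $\|\xi\|_*=(\E\|\xi\|^2)^{1/2}$ and $W=1/(\eta L)$, and let $r(t)$ be the round containing step $t$. Assumption~\ref{a4} gives $\|e_r\|_*\le2\Delta$ and $\|k_r\|_*\le2\Delta\nu_r$. Set
\[
\Gamma_r=\sum_{t\in I_r}\avg\|\nabla f(x^i_t)\|_*^2,\qquad \Gamma=\sum_{r<R}\Gamma_r,\qquad \Xi=\Theta G+\Pi^2\Delta .
\]
Let $\bar P_0=I$ and $\bar P_r=P_{t_r-1}$. The auxiliary sequence is $y_r=X_r-\eta\bar P_rZ_r$. It starts at $0$, and $y_r$ is determined before round $r$ begins. By line 9 and the first identity in \eqref{eq:id},
\begin{equation}\label{eq:y}
y_{r+1}-y_r=-\eta\big(\bar P_rs_r+b_r+\bar P_{r+1}k_{r+1}\big),\qquad b_r=(\bar P_{r+1}-\bar P_r)(Z_r+s_r).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:counter}}
Let $\theta=B(16)/10$ and $\theta'=B(10)/16$. Since $B$ is increasing and below $10$, we have $0<\theta'<\theta<1$. Put
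\[
g=\frac{\theta-\theta'}{A(16)+A(10)}\approx0.029,\qquad f'(x)=g\min\{1,\max\{0,x+2\}\},\qquad \mathcal C[p]=2\lfloor p/2\rfloor+1 .
\]
Use exact gradients. The function $f$ is smooth and bounded below, its gradient is bounded, and $|\mathcal C[p]-p|\le1$. All workers act identically. The compressor fixes odd integers, so the server makes no error.

Suppose for now that all iterates are at least $-1$, so that every gradient equals $g$. By \eqref{eq:buffer}, the first three rounds are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Length & Input of the worker's compressor & Message & New error\\
\midrule
16 & $A(16)g\in(0,1)$ & $1$ & $A(16)g-1$\\
10 & $\theta'+A(10)g+A(16)g-1=\theta-1$ & $-1$ & $\theta$\\
16 & $-\theta+A(16)g+\theta=A(16)g$ & $1$ & $A(16)g-1$\\
\bottomrule
\end{tabular}
\end{center}
The pattern therefore repeats. Since $P_t$ is constant for $t\ge1$, the model $X_r$ alternates between $0$ and $-\eta P_1$. All momenta have modulus at most $1/10$, so $|x^i_t|\le3\eta\le1$. By induction the supposition holds, and $\err=g^2$. \qed

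If the buffer includes the factor $\gamma$, the compressor $\gamma\,\mathcal C[\cdot/\gamma]$ gives the same trajectory. If each step uses the previous momentum, the same proof works with $B(h)=\sum_{k=0}^{h-1}\beta^k$ and $A(h)=h-B(h)$.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}
We spread each $k_r$ over about $W$ later steps. Define
\[
q_0=0,\qquad q_{r+1}=e^{-h_r/W}q_r+\bar P_{r+1}k_{r+1},\qquad \hat y_r=y_r+\eta q_r .
\]
Lemma~\ref{lem:kernel} gives $\sum_rh_r\|q_r\|_*^2\lesssim W\Delta^2Q$. Let
\[
\Phi_r=\|\nabla f(\hat y_r)\|_*^2,\qquad D_r=L^2\sum_{t\in I_r}\avg\|x^i_t-\hat y_r\|_*^2+\eta^2L^2h_r\|q_r\|_*^2,\qquad D=\sum_{r<R}D_r .
\]
By Lemma~\ref{lem:dev} and $\Theta\le W$,
\begin{equation}\label{eq:D}
D\lesssim\eta^2L^2\Big(\Theta^2\Gamma+\frac{\Theta T\sigma^2}n+a^2(H-1)\sigma^2T+\Pi^2\Delta^2T+HN\Xi^2\Big)+\eta L\Delta^2Q .
\end{equation}

Equation \eqref{eq:y} becomes $\hat y_{r+1}-\hat y_r=-\eta(\Lambda_r\nabla f(\hat y_r)+\varepsilon_r+\xi_r+b_r)$, where
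\begin{gather*}
\Lambda_r=\sum_{t\in I_r}w_t\bar P_r,\qquad \xi_r=\sum_{t\in I_r}w_t\bar P_r\big(\bar g_t-\avg\nabla f(x^i_t)\big),\\
\varepsilon_r=\sum_{t\in I_r}w_t\bar P_r\big(\avg\nabla f(x^i_t)-\nabla f(\hat y_r)\big)+(1-e^{-h_r/W})q_r .
\end{gather*}
These terms have the following properties.
\begin{itemize}
\item By Lemmas~\ref{lem:gain} and~\ref{lem:var}, $\frac{h_r}{2\kappa}I\preceq\Lambda_r\preceq2h_rI$.
\item Given the past before round $r$, $\xi_r$ has mean zero. Also $\|\xi_r\|_*^2\le4h_r\sigma^2/n$.
\item By Cauchy--Schwarz and smoothness, $\|\varepsilon_r\|_*^2\lesssim h_rD_r$.
\item By Lemmas~\ref{lem:var} and~\ref{lem:dev}, $\|b_r\|_*\lesssim d_r\Xi$, where $d_r\le1$ and $\sum_rd_r\le N$.
\end{itemize}
Smoothness and $\|\nabla f\|\le G$ now give
\begin{align*}
\E f(\hat y_{r+1})-\E f(\hat y_r)\le{}&-\frac{\eta h_r}{2\kappa}\Phi_r+\eta\sqrt{\Phi_r}\,\|\varepsilon_r\|_*+\eta G\|b_r\|_*\\
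&+2L\eta^2\Big(4h_r^2\Phi_r+\|\varepsilon_r\|_*^2+\frac{4h_r\sigma^2}n+\|b_r\|_*^2\Big).
\end{align*}
We use $\sqrt{\Phi_r}\|\varepsilon_r\|_*\le h_r\Phi_r/(8\kappa)+2\kappa\|\varepsilon_r\|_*^2/h_r$. For small $c$ we also have $8L\eta h_r\le1/(8\kappa)$. Finally, $G\le\Xi/\Theta$ and $\eta L\le1/\Theta$. Summing over the rounds yields
\[
\sum_rh_r\Phi_r\lesssim\kappa\Big(\frac F\eta+\kappa D+\frac{\eta LT\sigma^2}n+\frac{N\Xi^2}\Theta\Big).
\]
Both $\Gamma$ and $T\err$ are at most $2\sum_rh_r\Phi_r+2D$, so $\Gamma+T\err$ obeys the same bound. Substitute \eqref{eq:D}. The coefficient of $\Gamma$ on the right is $O(\kappa^2\eta^2L^2\Theta^2)=O(c^2)$, and $\Gamma$ is finite, so this term is absorbed on the left. The theorem follows from
\[
\eta^2L^2\Theta\le\eta L,\qquad \eta^2L^2H\le1/\Theta,\qquad \Xi^2/\Theta\lesssim\Theta G^2+\Pi^3\Delta^2,
\]
where the last bound uses $\Pi\le\Theta$.

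For the corollary, fix $\beta$. Then $\Pi=O(1)$, $\Theta=O(H)$ and $\sum_j\nu_j=O(J)$ by Lemma~\ref{lem:gain}. Hence $Q=O(J^2)$. The $t_l$ are distinct integers, so $\sum_le^{-|t_j-t_l|/W}\lesssim W$, and therefore also
\begin{equation}\label{eq:QJ}
\eta LQ=O(J).
\end{equation}
It remains to insert the chosen $\eta$ and $N=O((1-\beta_2)m)$. \qed

\subsection{Proof of Theorem~\ref{thm:balanced}}
Let $e_{r+1}$ be the total error before it is rescaled, so that $\|e_{r+1}\|_*\le2\Delta$ still holds. Round $r+1$ starts with the error $(\Pi_r/\Pi_{r+1})e_{r+1}$. Accordingly, define
\[
Z_{r+1}=\tau_{r+1}\mu_{r+1}+\Pi_re_{r+1},\qquad s_r=\sum_{t\in I_r}w_tP_t\bar g_t,\qquad y_r=X_r-\eta Z_r,
\]
with $Z_0=0$. Again $\Pi_r(M_{r+1}+e_{r+1})=Z_r+s_r$, and now \eqref{eq:id} holds with $k_{r+1}=0$. Thus
\[
y_{r+1}=y_r-\eta s_r,\qquad x^i_{t_r+k}-y_r=\eta\big(Z_r-u^i_k/\sqrt n\big)\quad(k<h_r).
\]
The matrix $P_t$ is determined before step $t$ and has norm at most one. So the vectors $P_t(g^i_t-\nabla f(x^i_t))$ are conditionally independent and centered, with variances at most $\sigma^2$. The proof of Lemma~\ref{lem:dev} therefore applies without the terms in $Q$ and $N$, and with the local noise divided by $n$:
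\[
\sum_t\avg\|x^i_t-y_{r(t)}\|_*^2\lesssim\eta^2\big(\Theta^2\Gamma+\Theta T\sigma^2/n+\Pi^2\Delta^2T\big).
\]
Repeat the proof of Theorem~\ref{thm:main} with $q_r=b_r=0$, and with $P_t$ in place of $\bar P_r$ in $\Lambda_r$, $\xi_r$ and $\varepsilon_r$. The bounds on $\Lambda_r$ hold pathwise, and $\xi_r$ is still conditionally centered. This proves the first bound. For the second, use $\Pi\le2/(1-\beta)$ and take
\[
\eta=\min\Big\{\sqrt{\frac{nF}{L\sigma^2T}},\ \Big(\frac F{L^2\Pi^2\Delta^2T}\Big)^{1/3},\ \frac c{\kappa L\Theta}\Big\}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The upper bound in (a) is Theorem~\ref{thm:main}. For the lower bounds, note that $P_t=I$, so $y_{r+1}-y_r=-\eta(s_r+k_{r+1})$. Steps 1--4 are one-dimensional. In Steps 3 and 4 the workers send exact messages and the server makes prescribed errors $e_r$. Step 5 brings these problems under Assumptions~\ref{a3} and~\ref{a4}.

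\textbf{Step 1: the initial gap.}
Use exact gradients and no compression. Let $g>0$ satisfy $g^2=\min\{F/(2\eta T),LF\}$. Let $f'$ equal $-g$ up to the point $\eta Tg$, then rise with slope $L$ to zero, and stay there. Then $f(0)-\inf f=\eta Tg^2+g^2/(2L)\le F$. All momenta lie in $[-g,0]$, so the iterates stay in $[0,\eta Tg]$. Hence, for every $\eta>0$,
\begin{equation}\label{eq:gap}
\err^*\ge\min\{F/(2\eta T),\,LF\}.
\end{equation}

\textbf{Step 2: noise and drift.}
Let the schedule be periodic. Use no compression and $g^i_t=f'(x^i_t)+\zeta^i_t$, with $\zeta^i_t$ independent and uniform on $\{\pm\sigma\}$. Write $\bar\zeta_t=\avg\zeta^i_t$ and
\[
U=\eta L\sigma^2/n,\qquad V=\eta^2L^2a^2(H-1)\sigma^2 .
\]
We use two functions, both with $|f'(x)|\ge L|x|/2$. For either one, Lemma~\ref{lem:dev} with $\Delta=0$ gives $\Gamma\lesssim T\err+c^2\Gamma+T(U+V)$, and so $\Gamma\lesssim T(\err+U+V)$. Its bound for $\tilde x_t$ then gives
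\begin{equation}\label{eq:ysmall}
L^2\sum_t\E\big(\tilde x_t^2+y_{r(t)}^2\big)\lesssim T\big(\err+c(U+V)\big).
\end{equation}

First take $f(x)=Lx^2/2$. Lemma~\ref{lem:filter} applies with $\phi_{r+1}=-\sum_{t\in I_r}w_t\bar\zeta_t$. These variables are independent and centered, with variances at least $H\sigma^2/(4n)$. For $t\ge W$, the interval $(t-W,t]$ contains at least $W/(2H)$ of the times $t_j$. So $\E(\mathcal F\phi)_t^2\gtrsim W\sigma^2/n$. Since $T\ge4W$, Lemma~\ref{lem:filter} and \eqref{eq:ysmall} give
\begin{equation}\label{eq:U}
U\lesssim\err^*+c(U+V).
\end{equation}

Next, for $H\ge2$, take $f'(x)=\frac{3L}4x+\frac L4|x|$. Then $\big|\avg f'(x^i_t)-\frac L4\avg|x^i_t-\tilde x_t|\big|\le L|\tilde x_t|$. So Lemma~\ref{lem:filter} applies with
\[
\phi_{r+1}=-\sum_{t\in I_r}w_t\Big(\frac L4\avg|x^i_t-\tilde x_t|+\bar\zeta_t\Big).
\]
Fix $r$, and for $k<H$ put
\[
\delta_k=\avg\E|x^i_{t_r+k}-\tilde x_{t_r+k}|,\qquad \rho_k=\eta\,\E\Big|\sum_{j<k}a_{k-j}(\zeta^1_{t_r+j}-\bar\zeta_{t_r+j})\Big|.
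\]
By \eqref{eq:buffer}, $|\delta_k-\rho_k|\le2\eta L\sum_{j<k}\delta_j$. By Jensen's inequality $\rho_k$ is nondecreasing. Since $\eta LH\le1/8$, induction gives $\rho_k/2\le\delta_k\le2\rho_k$.

Khintchine's inequality says that the $L^1$ and $L^2$ norms of a linear combination of independent signs are comparable. Since $n\ge2$, it gives
\[
\rho_k\gtrsim\eta\sigma\Big(\sum_{l\le k}a_l^2\Big)^{1/2}\gtrsim\eta\sigma a_k\sqrt k .
\]
A fixed fraction of the indices $k$ satisfy $H/4\le k\le H/2$. For these, concavity gives $a_k\ge a/4$ and $w_{t_r+k}=\Pi a_{H-k}\ge1/2$. Hence $-\E\phi_{r+1}\gtrsim H\sqrt V$. It follows that $\E(\mathcal F\phi)_t^2\ge(\E(\mathcal F\phi)_t)^2\gtrsim W^2V$ for $t\ge W$. Lemma~\ref{lem:filter} and \eqref{eq:ysmall} give $V\lesssim\err^*+c(U+V)$, which is trivial when $H=1$. Adding \eqref{eq:U} and taking $c$ small proves $U+V\lesssim\err^*$.

\textbf{Step 3: compression under a periodic schedule.}
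Take $f(x)=Lx^2/2$ with exact gradients, so that $\Gamma=T\err=L^2\sum_t\tilde x_t^2$. Let $p=\lceil2\Pi\rceil$, and note that $pH\le3\Theta$. For $r\ge1$ let $e_r=\pm\Delta$, with the sign changing every $2p$ rounds.

The error part of $Z_r$ in the proof of Lemma~\ref{lem:dev} satisfies $Z^e_{r+1}=(1-1/\Pi)Z^e_r+e_{r+1}$, so $|Z^e_r|\le\Pi\Delta$. Call $r$ \emph{settled} if $r\ge p$ and $e_{r-p+1}=\dots=e_r$. For settled $r$, the number $Z^e_r$ has the sign of $e_r$, and
\[
|Z^e_r|\ge\Pi\Delta(1-2e^{-2})\ge\Pi\Delta/2 .
\]
For $t=t_r+k\in I_r$ put $\chi=B(k)/\tau_r\in[0,1]$. Since $B(k)\mu_r=\chi(Z_r-\Pi e_r)$, we can write
\[
\tilde x_t=y_r+\eta(o_t+o'_t),\qquad o_t=(1-\chi)Z^e_r+\chi\Pi e_r .
\]
Here $o'_t$ collects the gradient terms, and $\sum_t(o'_t)^2\lesssim\Theta^2\Gamma$ by \eqref{eq:signal} and \eqref{eq:local}.

Let $t'=t+2pH$. If $r(t)$ is settled, then $o_t$ and $o_{t'}$ have opposite signs, and $|o_t-o_{t'}|\ge\Pi\Delta$. Since $T\ge4\Theta/c$, a fixed fraction of the steps have $r(t)$ settled and $t'<T$. Moreover,
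\[
|y_{r(t')}-y_{r(t)}|\le2\eta\sum_{|s-t|\le2pH}|f'(\tilde x_s)| .
\]
Squaring and summing over these steps gives
\[
\eta^2\Pi^2\Delta^2T\lesssim\sum_t\tilde x_t^2+\eta^2\Theta^2\Gamma\lesssim T\err/L^2 .
\]
Since $\Pi\ge1/a$, Steps 1--3 prove (a).

\textbf{Step 4: switching.}
Take the same quadratic, exact gradients and any schedule. Let $e_j=-\Delta\operatorname{sign}(\Pi_j-\Pi_{j-1})$ if $t_j\le T-W$, and $e_j=0$ otherwise. Lemma~\ref{lem:filter} applies with $\phi_j=-k_j$, which equals $\Delta\nu_j$ in the first case and $0$ in the second. Expanding the square gives
\[
\sum_{t<T}(\mathcal F\phi)_t^2=\sum_{j,l}\phi_j\phi_l\,e^{-|t_j-t_l|/W}\sum_{0\le s<T-\max(t_j,t_l)}e^{-2s/W}\gtrsim W\Delta^2Q' .
\]
The proof of Lemma~\ref{lem:dev} uses $\nu_j$ only to bound $k_j$, so here that lemma holds with $Q'$ in place of $Q$. The two lemmas give
\[
\eta L\Delta^2Q'\lesssim T\err+\eta^2L^2\Delta^2(\Pi^2T+\Theta Q').
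\]
The last term is absorbed because $\eta L\Theta\le c$. This proves (b).

\textbf{Step 5: the problems are admissible.}
We first bound the gradients in Steps 2--4. On any sample path, let $\bar x=\max_{i,t}|x^i_t|$. All gradients have modulus at most $L\bar x+\sigma$. The uniform bound in Lemma~\ref{lem:dev}, applied pathwise, and $\Pi\le\Theta$ give
\[
L|x^i_t-y_{r(t)}|\lesssim c\,(L\bar x+\sigma+\Pi\Delta).
\]
Since $f'(y)/y\in[L/2,L]$, we obtain
\[
|y_{r+1}|\le(1-\eta Lh_r/4)|y_r|+O\big(\eta h_r(cL\bar x+\sigma+\Pi\Delta)\big).
\]
Thus $L\bar x\lesssim cL\bar x+\sigma+\Pi\Delta$, and so $L\bar x\lesssim\sigma+\Pi\Delta$. Extending $f$ linearly outside this range enforces Assumption~\ref{a3} and changes no iterate.

It remains to realize the errors of Steps 3 and 4 with one compressor. Use those steps with $\Delta/2$, and add a second coordinate on which $f$ does not depend. The workers are identical, so calls to the compressor alternate between a worker call and a server call. The second coordinate of each input depends affinely, with nonzero slope, on the second coordinate of the error made at the preceding call. We can therefore choose these second-coordinate errors one at a time in $(0,\Delta/2)$ so that all inputs are distinct. Define $\mathcal C$ to make the chosen error on each of these inputs, and to be the identity elsewhere. \qed

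\subsection{Proof of Corollaries~\ref{cor:tuned}--\ref{cor:iff}}
\textbf{Corollary~\ref{cor:tuned}.}
The claimed rate is of order $F/(\eta_*T)$, and Theorem~\ref{thm:main} attains it at $\eta_*$. For $\eta\le\eta_*$, the lower bound is \eqref{eq:gap}. For $\eta>\eta_*$, apply Theorem~\ref{thm:lower}(a) with the smaller smoothness constant $L\eta_*/\eta$. This gives
\[
\err^*\gtrsim\eta_*L\sigma^2/n+\eta_*^2L^2K\ge F/(\eta_*T).
\]

\textbf{Corollary~\ref{cor:rounds}.}
In (a), $\Theta=O(H)$, $\Pi=O(1)$ and $K=O(H)$. In (b), $a\asymp n^{-1/3}$, $\Theta\asymp Hn^{1/3}$ and $K\lesssim Hn^{-2/3}+n^{2/3}$. Since $T\ge n^{13/3}$, both cases have
\[
\Theta=O(\sqrt{T/n}),\qquad K=O(\sqrt T/n^{3/2}),\qquad \Pi^3=O(n).
\]
Take $\eta=\min\{\sqrt{n/T},c/(\kappa\Theta)\}$, which is of order $\sqrt{n/T}$. Every term in Theorem~\ref{thm:main} is then $O(1/\sqrt{nT})$.

For the converse we may assume that $T$ is large. By \eqref{eq:gap}, $\eta=\Omega(\sqrt{n/T})$. So Theorem~\ref{thm:lower}(a) applies and gives $a^2(H-1)=O(\sqrt T/n^{3/2})$. For fixed $\beta$, use $a\ge1-\beta$. In general $a\ge1/\Pi\ge H/\Theta\ge H\eta/c$, which gives $H^2(H-1)=O(T^{3/2}/n^{5/2})$.

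\textbf{Corollary~\ref{cor:iff}.}
Sufficiency follows from Theorem~\ref{thm:main} and \eqref{eq:QJ}. For necessity, suppose that $J=\Omega(T)$ along a subsequence. Since $W=o(T)$, there are $\Omega(T)$ switches with $t_j\le T-W$. By \eqref{eq:gain},
\[
\theta_j:=B(h_j)/h_{j-1}=(\Pi_{j-1}-1)/\Pi_j,\qquad\text{so}\qquad|\theta_{j+1}-\theta_j|\le\nu_j+\Pi\nu_{j+1}.
\]
The function $B$ is strictly increasing. So if $\theta_{j+1}=\theta_j$, then $h_{j+1}-h_j$ and $h_j-h_{j-1}$ have the same sign. A run of equal $\theta_j$ thus contains fewer than $H$ switches, and $\theta_j$ changes $\Omega(T)$ times. It takes values in a fixed finite set, so $\sum_{t_j\le T-W}\nu_j=\Omega(T)$.

Split $[0,T)$ into $\lceil T/W\rceil$ intervals of length at most $W$, and keep in $Q'$ only the pairs within one interval. Cauchy--Schwarz gives $Q'=\Omega(WT)$. Since $\eta\to0$, Theorem~\ref{thm:lower}(b) shows that $\err^*=\Omega(1)$ along the subsequence. \qed

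\subsection{Technical Lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:gain}
We have $ha_h/2\le A(h)\le ha_h$. For every $r<R$,
\[
1\le\Pi_r\le2/a_{h_r},\qquad h_r\Pi_r\le\Theta,\qquad 0\le w_t\le2,\qquad \sum_{t\in I_r}w_t\ge h_r/2 .
\]
Moreover, $\sum_j\nu_j\le4J/(1-\beta)^2$.
\end{lemma}
\begin{proof}
The sequence $a_k$ is increasing and concave with $a_0=0$, which gives the bounds on $A(h)$. Let $S=\beta/(1-\beta)$. Since $B(h)=Sa_h$, we have $\tau^*(h)\in[S,2S]$. With $h=h_r$, equation \eqref{eq:gain} reads
\begin{equation}\label{eq:convex}
\tau_r=\frac{A(h)}h\,\tau^*(h)+\frac{B(h)}h\,\tau_{r+1}.
\end{equation}
This is a convex combination, so every $\tau_r$ lies in $[S,2S]$. Consequently $h\Pi_r\le H+2S=\Theta$, and
\[
\Pi_ra_h\le\frac{2A(h)}h+\frac{2B(h)}h=2,\qquad \sum_{t\in I_r}w_t=\Pi_rA(h)\ge A(h)+\frac{B(h)}2\ge\frac h2 .
\]

Put $\Pi^*(h)=1+\tau^*(h)/h$. Suppose $h_r=\dots=h_{r+k}\ne h_{r+k+1}$. Since $B(h)/h\le\beta$, equation \eqref{eq:convex} gives $|\Pi_r-\Pi^*(h_r)|\le\beta^kS$. If no switch follows round $r$, this difference is zero. Hence $\sum_r|\Pi_r-\Pi^*(h_r)|\le JS/(1-\beta)$. Each switch changes $\Pi^*(h_r)$ by at most $2S$. So $\sum_j\nu_j\le2JS/(1-\beta)+2JS\le4J/(1-\beta)^2$.
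\end{proof}

\begin{lemma}\label{lem:var}
We have $\kappa^{-1}I\preceq P_t\preceq I$. There are deterministic $d_r\le1$ with $\sum_rd_r\le N$, such that $\|P_t-\bar P_r\|\le d_r$ for all $t\in I_r$.
\end{lemma}
\begin{proof}
Each coordinate of $v_t$ lies in $[0,G_\infty^2]$, and an update changes it by at most $(1-\beta_2)G_\infty^2$. The map $v\mapsto\sqrt{\epsilon/(v+\epsilon)}$ is $1/(2\epsilon)$-Lipschitz and has values in $(0,1]$. So an update changes $P_t$ by at most $\min\{1,(1-\beta_2)G_\infty^2/\epsilon\}$. Add these bounds over the $t\in I_r$ with $t-1\in\Tv$, and let $d_r$ be the minimum of that sum and $1$.
\end{proof}

\begin{lemma}\label{lem:kernel}
If $H\le\ell\le W$, then $\sum_{r<R}h_r\big(\sum_{j\le r}\nu_je^{-(t_r-t_j)/\ell}\big)^2\lesssim\ell\,Q$.
\end{lemma}
\begin{proof}
Since $t-t_{r(t)}\le\ell$, the sum is at most
\[
e^2\sum_{t\ge0}\Big(\sum_{t_j\le t}\nu_je^{-(t-t_j)/\ell}\Big)^2=\frac{e^2}{1-e^{-2/\ell}}\sum_{j,l}\nu_j\nu_l\,e^{-|t_j-t_l|/\ell}\lesssim\ell\,Q.\qedhere
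\]
\end{proof}

\begin{lemma}\label{lem:dev}
For all $r$, $\|Z_r\|_*+\|\tau_r\mu_r\|_*\lesssim\Xi$. With $Y=\Theta^2\Gamma+\Theta T\sigma^2/n+\Delta^2(\Pi^2T+\Theta Q)+HN\Xi^2$,
\[
\sum_{t<T}\|\tilde x_t-y_{r(t)}\|_*^2\lesssim\eta^2Y,\qquad
\sum_{t<T}\avg\|x^i_t-y_{r(t)}\|_*^2\lesssim\eta^2\big(Y+a^2(H-1)\sigma^2T\big).
\]
\end{lemma}
\begin{proof}
The second recursion in \eqref{eq:id} is linear. Split $Z_r=Z^g_r+Z^\sigma_r+Z^e_r$. The three parts start at zero and are driven by the true gradients in $s_r$, by the noise in $s_r$, and by $e_{r+1}+k_{r+1}$. By Lemma~\ref{lem:gain}, $1/\Pi_r\ge h_r/\Theta$.

For the first part, convexity and Cauchy--Schwarz give
\[
\|Z^g_{r+1}\|_*^2\le(1-1/\Pi_r)\|Z^g_r\|_*^2+4\Pi_rh_r\Gamma_r .
\]
For the second, the noise is conditionally centered, so
\[
\|Z^\sigma_{r+1}\|_*^2\le(1-1/\Pi_r)\|Z^\sigma_r\|_*^2+4h_r\sigma^2/n .
\]
Summing these inequalities yields
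\begin{equation}\label{eq:signal}
\sum_rh_r\|Z^g_r\|_*^2\le4\Theta^2\Gamma,\qquad \sum_rh_r\|Z^\sigma_r\|_*^2\le4\Theta T\sigma^2/n .
\end{equation}
For the third part, $\|Z^e_{r+1}\|_*\le(1-1/\Pi_r)\|Z^e_r\|_*+2\Delta(1+\nu_{r+1})$. By induction,
\[
\|Z^e_r\|_*\le2\Delta\Pi+2\Delta\sum_{j\le r}\nu_je^{-(t_r-t_j)/\Theta}.
\]
Lemma~\ref{lem:kernel} with $\ell=\Theta$ now gives $\sum_rh_r\|Z_r\|_*^2\lesssim Y$.

Since $\|s_r\|\le2h_rG$ and $1+\nu_j\le\Pi$, induction also gives $\|Z^g_r+Z^\sigma_r\|\le2\Theta G$ and $\|Z^e_r\|_*\le2\Pi^2\Delta$. So $\|Z_r\|_*\lesssim\Xi$. Both bounds on $Z_r$ pass to $\tau_r\mu_r=Z_r-\Pi_re_r$.

Now let $t=t_r+k\in I_r$. Replacing each $P_s$ in the local steps by $\bar P_r$ gives
\[
x^i_t-y_r=\eta\bar P_r(Z_r-u^i_k)+\eta\,\omega^i_t,\qquad \|\omega^i_t\|\le d_r\big(B(k)\|\mu_r\|+HG\big).
\]
Since $B(k)\le\tau_r$, we have $\|\omega^i_t\|_*\lesssim d_r\Xi$. These remainders contribute $O(\eta^2HN\Xi^2)$ in total. The term $B(k)\mu_r$ in \eqref{eq:buffer} is dominated by $\tau_r\mu_r$. For the rest of the buffer, $k\le H-1$ gives
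\begin{equation}\label{eq:local}
\avg\Big\|\sum_{j<k}a_{k-j}g^i_{t_r+j}\Big\|_*^2\le2H\Gamma_r+2a^2(H-1)\sigma^2,\qquad
\Big\|\sum_{j<k}a_{k-j}\bar g_{t_r+j}\Big\|_*^2\le2H\Gamma_r+\frac{2H\sigma^2}n .
\end{equation}
Summing over $t$ proves both inequalities.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $d=1$ and $H\le W$. Suppose that $y_{r+1}-y_r=\eta(\phi_{r+1}+\psi_{r+1})$ with $|\psi_{r+1}|\le2L\sum_{t\in I_r}|\tilde x_t|$. Define $(\mathcal F\phi)_t=\sum_{j\ge1:\,t_j\le t}e^{-(t-t_j)/W}\phi_j$. Then, on every sample path,
\[
\eta^2\sum_{t<T}(\mathcal F\phi)_t^2\lesssim\sum_{t<T}\big(\tilde x_t^2+y_{r(t)}^2\big).
\]
\end{lemma}
\begin{proof}
Let $\vartheta=e^{-1/W}$. Summation by parts and $y_0=0$ give
\[
\eta\,(\mathcal F(\phi+\psi))_t=y_{r(t)}-(1-\vartheta)\sum_{s<t}\vartheta^{t-1-s}y_{r(s)} .
\]
By Young's convolution inequality, this sequence has $\ell^2$ norm at most twice that of $(y_{r(t)})_{t<T}$. Since $H\le W$, we also have $|(\mathcal F\psi)_t|\le2eL\sum_{s\le t}\vartheta^{t-s}|\tilde x_s|$. By the same inequality and $\eta LW=1$, the $\ell^2$ norm of $\eta\mathcal F\psi$ is at most a constant times that of $(\tilde x_t)_{t<T}$. The triangle inequality finishes the argument.
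\end{proof}

\end{document}
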